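# Optimal Rates for Diffusion Eigenfunctions under a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized diffusion maps [PB23] estimate the eigen-elements of a diffusion operator from $n$ samples, with a dimension-free guarantee of order $n^{-1/4}$. Their regularity assumption is that the target eigenfunctions lie in a reproducing kernel Hilbert space. We determine how fast the first non-trivial eigenfunction can be estimated in $L^2$ under this assumption. Over kernels whose eigenvalues decay as $j^{-b}$, the optimal rate is $n^{-b/(2b+2)}$, exactly as in supervised regression. For the Sobolev kernel of order $m$ in dimension $d\ge3$, a bounded density and a non-degenerate eigenfunction, it is $n^{-m/(2m+d-1)}$ up to a logarithm. This is polynomially slower than the known minimax rate for smooth densities bounded away from zero. We show that the loss comes from regions of low density, not from roughness, and we find the sharp dependence on the minimum of the density.

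## 1. Introduction

Kernel methods are usually analysed through an assumption on the target alone. In regression, once the target belongs to a reproducing kernel Hilbert space (RKHS), the optimal rate can be read from the spectrum of the kernel, however irregular the distribution of the inputs is [CDV07]. Spectral dimensionality reduction [CL06] is a more delicate setting for this principle. There are no labels, and the target is an eigenfunction of

$$\mathcal L=-\Delta+\nabla V\cdot\nabla,$$

an operator determined by the input distribution $d\mu=e^{-V}dx$ itself.

Pillaud-Vivien and Bach [PB23] carried the principle over to this setting. They assume a *source condition*, namely that the leading eigenfunctions belong to the RKHS, and obtain a bound of order $n^{-1/4}$. We ask how much further this assumption can take any estimator.

The minimax theory developed since then places the regularity on the density instead [GLV25, CD25]. For smooth densities bounded away from zero, Chaubet and Divol [CD25] show that eigenfunctions of regularity $m$ are estimated in $L^2$ at the optimal rate $n^{-m/(2m+d-2)}$. This gains two dimensions over the regression rate $n^{-m/(2m+d)}$. A smooth eigenfunction, however, makes the density neither smooth nor bounded below, so it is unclear whether any of this gain survives under the source condition.

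We prove that for general kernels none of it does: the regression rate is attainable and cannot be improved. For Sobolev kernels and non-degenerate eigenfunctions, exactly one of the two dimensions survives. More precisely, for bounded densities with minimum at least $\kappa\ge0$, the minimax rate is, up to a logarithm,

$$r_n(\kappa)=\min\Big\{n^{-\frac{m}{2m+d-1}},\ \big(n\sqrt\kappa\big)^{-\frac{m}{2m+d-2}}\Big\}.\tag{1}$$

For fixed $\kappa>0$, we recover the rate of [CD25] without any smoothness of the density.

The lower bounds combine two ideas from the analysis of elliptic equations. One is the double-porosity geometry of [ADH90], in which many small regions relax slowly. The other is that an elliptic equation with a prescribed solution is a transport equation for its coefficient [Ric81]. The upper bounds correct the estimator of [PB23] by averaged stochastic gradient descent [PJ92, BM13, DB16].

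## 2. Diffusion operators with a smooth eigenfunction

### 2.1. Setting

Let $\Omega$ be $\mathbb R^d$ or $[0,1]^d$, and let $d\mu=\rho\,dx$ be a probability measure on $\Omega$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. We suppose that the Dirichlet energy $\mathcal E(u)=\int|\nabla u|^2d\mu$, defined on $C^1_b(\Omega)$, is closable. Its closure has domain $H^1(\mu)$, with $\|u\|_{H^1}^2=\|u\|_\mu^2+\mathcal E(u)$, and generator $\mathcal L$. On the cube, this corresponds to reflecting boundary conditions.

A single constant $B\ge1$ quantifies all the assumptions.

**Assumption 1** (Spectrum). *The operator $\mathcal L$ has compact resolvent. Its eigenvalues $0=\theta_0\le\theta_1\le\cdots$ satisfy $\theta_1\ge1/B$ and $\theta_2-\theta_1\ge1/B$.*

The target is the eigenfunction $f$ associated with $\theta_1$, normalized by $\|f\|_\mu=1$. Let $\mathcal H$ be an RKHS on $\Omega$ with kernel $K$, and write $K_x=K(x,\cdot)$.

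**Assumption 2** (Kernel). *The kernel is $C^2$, and $K(x,x)+\sum_i\|\partial_iK_x\|_{\mathcal H}^2\le1$ for all $x\in\Omega$.*

Derivatives are then reproduced: $\partial_iu(x)=\langle u,\partial_iK_x\rangle_{\mathcal H}$ [Zho08].

**Assumption 3** (Source condition). *The functions $1$ and $f$ belong to $\mathcal H$ and have norm at most $B$.*

The requirement on the constant function is harmless, since $K$ can be replaced by $(K+1)/2$.

**Example** (Sobolev kernels). Let $\Omega=[0,1]^d$, with $d\ge3$ and $m\ge(d+5)/2$. By the *Sobolev kernel* we mean a Matérn kernel, scaled to satisfy Assumption 2, whose RKHS is $H^m(\Omega)$ with an equivalent norm. This covers Matérn smoothness $5/2$ and above. By the *tensor kernel* we mean a product of two Matérn kernels, scaled likewise, with RKHS $H^m([0,1])\otimes H^m([0,1]^{d-1})$.

The constants $c,C>0$ may change from line to line. They depend on $B$, on a confidence level $\delta$ and, where these appear, on the decay exponent $b$ or the kernel of the Example. They never depend on $n$, $\kappa$ or $\mu$.

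### 2.2. Some consequences of the source condition

**The density can be rough.** Write $x=(t,y)\in[0,1]\times[0,1]^{d-1}$ and take $\rho=\rho_1(t)\eta(y)$ with $\rho_1$ smooth and positive. If the spectral gap of $\eta$ exceeds that of $\rho_1$, then $f$ is a smooth function of $t$. The factor $\eta$ may be discontinuous, or very small on much of the cube.

**Mass cannot be trapped between close regular level sets.** In the direction of $\nabla f$, the source condition does constrain the measure. The following inequality is the origin of the exponent $d-1$ in (1).

**Proposition 1** (Trace inequality). *Under Assumptions 1–3, for every bounded interval $J$ and every $u\in H^1(\mu)$,*

$$\int_{\{f\in J\}}|\nabla f|^2u^2\,d\mu\le C\,|J|\,\|u\|_\mu\|u\|_{H^1}.$$

*Proof.* It suffices to treat $u\in C_b^1$ and $|J|>0$. Choose $\chi\in C^1_b(\mathbb R)$ with $\chi'\ge\mathbf 1_J$ and $0\le\chi\le2|J|$. Testing $\mathcal Lf=\theta_1f$ against $\chi(f)u^2$ gives

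$$\int\chi'(f)|\nabla f|^2u^2\,d\mu=\int\chi(f)\big(\theta_1fu^2-2u\,\nabla f\cdot\nabla u\big)\,d\mu.$$

We conclude because $|f|\le B$, $|\nabla f|\le B$ and $\theta_1=\mathcal E(f)\le B^2$. ∎

This inequality says nothing where $\nabla f$ vanishes. One of our upper bounds therefore uses the following condition, which holds for some $B$ whenever $f$ is a non-constant Morse or Morse–Bott function on the cube.

**Assumption 4** (Non-degeneracy). *For all $s>0$, $\mathrm{Vol}\{x\in\Omega:|\nabla f(x)|\le s\}\le Bs$.*

## 3. Estimation of the eigenfunction in the RKHS

### 3.1. Operators

Let $S:\mathcal H\to L^2(\mu)$ be the inclusion. Following [PB23], set

$$\Sigma=\mathbb E[K_X\otimes K_X]=S^*S,\qquad L=\mathbb E\Big[\sum_i\partial_iK_X\otimes\partial_iK_X\Big].$$

The quadratic forms of $\Sigma$, $L$ and $W:=\Sigma+L$ are $\|u\|_\mu^2$, $\mathcal E(u)$ and $\|u\|_{H^1}^2$. A hat denotes an empirical average, and $T_\lambda=T+\lambda I$ for any operator $T$ on $\mathcal H$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\sigma_2\ge\cdots$.

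### 3.2. Definition of the estimator

We use $4n$ i.i.d. samples, split into blocks of sizes $n$, $2n$ and $n$. The factor four does not affect the rates.

**Pilot.** On the first block, run kernelized diffusion maps. Let $1/\tilde\theta$ be the second largest eigenvalue of $\hat L_\lambda^{-1/2}\hat\Sigma\hat L_\lambda^{-1/2}$; the largest one corresponds to the constants. Let $\tilde f$ satisfy

$$\hat L_\lambda\tilde f=\tilde\theta\,\hat\Sigma\tilde f,\qquad\langle\tilde f,\hat\Sigma\tilde f\rangle_{\mathcal H}=1.\tag{2}$$

**Correction.** Arrange the second block in pairs $(x_k,x_k')$. Put $\beta=1+\tilde\theta$ and $u_0=\tilde f$, and iterate $u_{k+1}=u_k-\gamma G_k$, where

$$G_k=\sum_i\partial_iu_k(x_k)\,\partial_iK_{x_k}+\Big[\beta u_k(x_k')-\tilde\theta u_k(x_k)+\beta\tilde f(x_k)\big(\tilde f(x_k')u_k(x_k')-1\big)\Big]K_{x_k}.$$

Set $\bar u=\frac1n\sum_{k<n}u_k$. This recursion solves a coercive linear equation that $f$ nearly satisfies, in the spirit of a Jacobi–Davidson correction [SV96]. Since every step uses fresh samples, the mean of the iterates follows the population dynamics exactly.

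**Smoothing.** On the third block, perform kernel ridge regression with the values of $\bar u$ as labels:

$$\hat f=\hat\Sigma_\tau^{-1}\hat\Sigma\,\bar u.$$

### 3.3. What do we want to bound?

**Loss and models.** The error of the embedding at a typical data point is

$$\mathrm{err}(u)=\min\big(\|u-f\|_\mu,\|u+f\|_\mu\big).$$

Given a kernel on the cube, let $\mathcal M(\kappa)$ be the set of measures with $\kappa\le\rho\le B$ that satisfy Assumptions 1 and 3. Let $\mathcal M^\circ(\kappa)$ be the subset that also satisfies Assumption 4.

**Previous results.** The $n^{-1/4}$ bound of [PB23] concerns the operator error compressed to the true leading eigenspace. It does not by itself bound $\mathrm{err}(\tilde f)$ at that rate. Faster operator bounds are known when $\mathcal L$ is diagonalized by polynomials [CB24], and [KLH+24] derives spectral bounds from an energy-based risk.

On the minimax side, [GLV25] obtains the rate $n^{-2/(d+4)}$ in $H^1$ for twice differentiable densities. On a closed manifold of dimension $d\ge3$, [CD25] obtains $n^{-(s+1)/(2s+d)}$ in $L^2$ for densities of Hölder regularity $s\ge2$, which corresponds to $m=s+1$. Both works assume a fixed positive lower bound on the density.

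## 4. Statistical analysis

### 4.1. Upper bounds

The correction step reaches the parametric rate in every fixed direction, with no regularity of $\rho$.

**Proposition 2** (Directional error). *Suppose Assumptions 1–3 hold and let $\delta\in(0,1)$. There are $\gamma=\gamma(B)$ and $C_0=C_0(B,\delta)$ such that the following holds for $\lambda=C_0/\sqrt n$ and $n\ge C$. With probability at least $1-\delta/3$ over the first block, for a suitable sign of $f$,*

$$\mathbb E\langle v,\bar u-f\rangle_{\mathcal H}^2\le\frac Cn\langle v,W_{1/n}^{-1}v\rangle_{\mathcal H}\qquad\text{for all }v\in\mathcal H,\tag{3}$$

$$\mathbb E\langle g,\bar u-f\rangle_\mu^2\le\frac Cn\langle g,(I+\mathcal L)^{-1}g\rangle_\mu\qquad\text{for all }g\in L^2(\mu).\tag{4}$$

*The expectations are over the second block.*

The smoothing step limits the number of directions in which this error is paid. Define

$$F_\tau=S\Sigma_\tau^{-1}S^*,\qquad\omega(x)=\tfrac1n\langle K_x,W_{1/n}^{-1}K_x\rangle_{\mathcal H}\in[0,1],$$

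$$\mathcal N(\tau)=\mathrm{Tr}\big[F_\tau(I+\mathcal L)^{-1}\big],\qquad\mathcal R(\tau)=\int\omega(x)\,\|\Sigma_\tau^{-1/2}K_x\|_{\mathcal H}^2\,d\mu(x).$$

Both $\mathcal N(\tau)$ and $\mathcal R(\tau)$ are at most $\mathrm{Tr}\,F_\tau=\sum_j\sigma_j/(\sigma_j+\tau)$, the effective dimension of regression. In $\mathcal N$, each degree of freedom is discounted by its relaxation rate under $\mathcal L$.

**Proposition 3** (Error in $L^2$). *In the setting of Proposition 2, if $C\log n/n\le\tau\le B^{-2}$, then with probability at least $1-\delta$,*

$$\mathrm{err}(\hat f)^2\le C\Big(\tau+\frac{\mathcal N(\tau)+\mathcal R(\tau)}n\Big).$$

For the Sobolev kernel, Proposition 1 quantifies the discount.

**Proposition 4** (Effective dimension). *Take the Sobolev kernel, $\mu\in\mathcal M(\kappa)$, and $\tau=h^{2m}$ with $1/h\in\mathbb N$.*

1. *Under Assumption 4, $\mathcal N(\tau)\le Ch^{2-d}\log(2/h)/\max(h,\sqrt\kappa)$.*
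2. *If $\kappa>0$, then $\mathcal N(\tau)\le Ch^{2-d}/\kappa$.*
3. *In all cases, $\mathcal R(\tau)\le Ch^{-d}n^{-2/(2m+1)}$.*

### 4.2. Lower bounds

**Proposition 5** (Limit for all estimators). *Take the Sobolev kernel. There are $B_0,\kappa_0,c,n_0>0$ such that, for $B\ge B_0$, $0\le\kappa\le\kappa_0$ and $n\ge n_0$,*

$$\inf_{\check f}\ \sup_{\mu\in\mathcal M^\circ(\kappa)}\ \mathbb P\big(\mathrm{err}(\check f)\ge c\,r_n(\kappa)\big)\ge\frac12.$$

*The infimum is over all estimators based on $n$ samples. The supremum may be restricted to positive $C^\infty$ densities. For $\kappa=0$, the same statement holds for the tensor kernel.*

For $\kappa=0$, the hard measures contain $h^{1-d}$ parallel channels of width about $h$. Each channel is surrounded by a wall where the density drops to order $h^2$. The walls leak enough to preserve the spectral gap, yet they let the eigenfunction be changed independently in each channel. A change of size $h^m$ respects the source condition and requires a relative change of the density of only $O(h^m)$. The problem is therefore as hard as regression in dimension $d-1$.

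The same measures show that the pilot needs a correction. Its consistency theorem in [PB23] requires $\lambda\sqrt n\to\infty$, and in this range its worst-case error does not improve with $m$.

**Proposition 6** (Limit for the uncorrected estimator). *Take the Sobolev kernel and $B$ large enough. For every $\lambda\in[Cn^{-1/2},1/C]$, there is $\mu\in\mathcal M^\circ(0)$ such that $\mathrm{err}(\tilde f)\ge c\sqrt\lambda$ with probability at least $1/2$.*

Lemma 7 gives the matching upper bound. In particular, the tuning $\lambda\asymp n^{-1/4}$ of [PB23] gives a worst-case eigenfunction error of order $n^{-1/8}$.

### 4.3. Minimax rates

We now combine the two sides.

**Theorem 1** (General kernels). *Let $b>1$.*

1. *Under Assumptions 1–3, if $\sigma_j\le Bj^{-b}$ for all $j$, then for $n\ge C$ and a suitable $\tau$, we have $\mathrm{err}(\hat f)\le Cn^{-b/(2b+2)}$ with probability at least $1-\delta$. The constant does not depend on $d$.*
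2. *There is a universal kernel on a cube for which this rate is optimal. For $B$ and $n$ large enough, every estimator has error at least $cn^{-b/(2b+2)}$, with probability at least $1/2$, for some positive $C^\infty$ density satisfying the same hypotheses.*

*Proof.* For the first part, $\mathrm{Tr}\,F_\tau\le C\tau^{-1/b}$. Apply Proposition 3 with $\tau=n^{-b/(b+1)}$.

For the second, choose $d\ge3$ so large that $m:=b(d-1)/2\ge(d+5)/2$, and take the tensor kernel. Its RKHS contains all polynomials, so it is universal. For $\rho\le B_0$, the eigenvalues of $\Sigma$ are dominated by the rearranged products $Ci^{-2m}j^{-b}$, by (8) below. The number of these products above $\tau$ is at most $C\tau^{-1/b}\sum_ii^{-(d-1)}$. Hence $\sigma_j\le Cj^{-b}$. Proposition 5 applies, and $r_n(0)=n^{-b/(2b+2)}$. ∎

With no decay assumption, $\mathrm{Tr}\,F_\tau\le1/\tau$ gives the rate $n^{-1/4}$. Letting $b\downarrow1$ shows that no larger exponent holds for all kernels.

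**Theorem 2** (Sobolev kernels). *Take the Sobolev kernel, $B\ge B_0$ and $n\ge C$.*

1. *Uniformly in $\kappa\in[0,\kappa_0]$, the minimax rate over $\mathcal M^\circ(\kappa)$ is $r_n(\kappa)$ up to a logarithm. The lower bound is Proposition 5, and for a suitable $\tau$, with probability at least $1-\delta$,*
$$\mathrm{err}(\hat f)\le C\,r_n(\kappa)\sqrt{\log n}.$$
2. *For fixed $\kappa\in(0,\kappa_0]$, the minimax rate over $\mathcal M(\kappa)$ is $n^{-m/(2m+d-2)}$, with no logarithm and without Assumption 4.*

*Proof.* Let $h$ be the largest inverse of an integer with $h^m\le r_n(\kappa)$. By (1),

$$n\,h^{2m+d-2}\max(h,\sqrt\kappa)\asymp1.\tag{5}$$

Moreover $cn^{-1/(2m+1)}\le h\le n^{-1/(2m+d-1)}$. Thus $\tau=h^{2m}$ is admissible in Proposition 3, and $\mathcal R(\tau)\le Ch^{2-d}$ by Proposition 4. The first two bounds of Proposition 4 then give $\mathrm{err}(\hat f)^2\le Ch^{2m}\log n$ and $\mathrm{err}(\hat f)^2\le Ch^{2m}/\kappa$, respectively. Both lower bounds follow from Proposition 5. ∎

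For the Matérn-$5/2$ kernel in dimension three, the optimal exponent is $2/5$ when $\kappa=0$ and $4/9$ when $\kappa$ is fixed. The regression exponent is $4/11$. In general, the transition in (1) occurs at $\kappa\asymp n^{-2/(2m+d-1)}$, that is, for potential barriers of height proportional to $\log n$.

## 5. Conclusion and further thoughts

**Comparison to density-based rates.** Once the eigenfunction has the regularity considered here, smoothness of the density does not improve the minimax exponent. A lower bound on the density does. Without one, the eigenvalue equation still controls the direction of $\nabla f$, and Theorem 2 shows that this is worth exactly one dimension.

**Remaining gaps.** The first part of Theorem 2 leaves a factor $\sqrt{\log n}$. If both Assumption 4 and the lower bound on the density are dropped, we only locate the Sobolev exponent between $m/(2m+d)$ and $m/(2m+d-1)$. Proposition 6 does not cover $\lambda\ll n^{-1/2}$.

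**Several eigenfunctions.** We have treated the first non-trivial eigenfunction. Each further eigenfunction in $\mathcal H$ gives its own trace inequality. It would be interesting to know whether two of them, with independent gradients, restore the exponent of [CD25].

# Appendix

## A. Proofs on the estimator

### A.1. The pilot

We allow an approximate source condition here, which will be needed for Proposition 6.

**Lemma 7.** *Suppose Assumptions 1 and 2 hold and $\|1\|_{\mathcal H}\le B$. Suppose that some $f^\circ\in\mathcal H$ satisfies $\|f^\circ\|_{\mathcal H}\le B$ and $\|f^\circ-f\|_{H^1}^2\le B\lambda$. There are $c,C$, depending only on $B$, such that for $\lambda\le c$, with probability at least $1-C/(\lambda\sqrt n)$ and for a suitable sign of $f$,*

$$\|\tilde f\|_{\mathcal H}\le C,\qquad|\tilde\theta-\theta_1|+|\langle\tilde f,f\rangle_\mu-1|+\|\tilde f-f\|_\mu^2\le C\lambda.$$

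*Proof.* The summands of $\hat L$ and $\hat\Sigma$ have Hilbert–Schmidt norm at most one. Hence $\mathbb E[\|\hat L-L\|+\|\hat\Sigma-\Sigma\|]\le2/\sqrt n$. By Markov's inequality, we may work on the event where this sum is at most $c\lambda$. Note also that $\theta_1\le\|f\|_{H^1}^2\le C$.

The form $\mathcal E-\theta_1\mathrm{Var}_\mu$ is nonnegative and vanishes on $\mathrm{span}(1,f)$. Its value at $u=a_0+a_1f^\circ$ is therefore at most $a_1^2B\lambda$. For these $u$, we also have $\|u\|_\mu^2\ge(a_0^2+a_1^2)/2$ and $\|u\|_{\mathcal H}\le C\|u\|_\mu$. The min–max principle gives $\tilde\theta\le\theta_1+C\lambda$.

Every $u$ in the span of the first two generalized eigenvectors satisfies $\langle u,\hat L_\lambda u\rangle_{\mathcal H}\le\tilde\theta\langle u,\hat\Sigma u\rangle_{\mathcal H}$. If $c$ is small enough, this implies

$$\mathcal E(u)+\tfrac\lambda2\|u\|_{\mathcal H}^2\le\tilde\theta\|u\|_\mu^2.\tag{6}$$

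This span contains a nonzero function of mean zero, so $\tilde\theta\ge\theta_1$.

By (2), $\lambda\|\tilde f\|_{\mathcal H}^2\le\tilde\theta$, and thus $\|\tilde f\|_\mu^2\le1+c\tilde\theta\le2$. Write $\tilde f=a_0+a_1f+v$, with $v$ orthogonal to $1$ and $f$ in $L^2(\mu)$. Testing (2) against the constant function gives $\lambda\langle\tilde f,1\rangle_{\mathcal H}=\tilde\theta\langle\tilde f,\hat\Sigma1\rangle_{\mathcal H}$. It follows that $|a_0|\le C\lambda\|\tilde f\|_{\mathcal H}$. Now (6) yields

$$(\theta_2-\theta_1)\|v\|_\mu^2+\tfrac\lambda2\|\tilde f\|_{\mathcal H}^2\le C\lambda+\theta_1a_0^2\le C\lambda+C\lambda^2\|\tilde f\|_{\mathcal H}^2.$$

For small $\lambda$, we obtain $\|\tilde f\|_{\mathcal H}\le C$ and $\|v\|_\mu^2\le C\lambda$. Then $\|\tilde f\|_\mu^2=1+O(\lambda)$, so $a_1^2=1+O(\lambda)$. Choose the sign of $f$ so that $a_1>0$. ∎

### A.2. Proof of Proposition 2

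Choose $C_0$ so that Lemma 7, with $f^\circ=f$, holds with probability at least $1-\delta/3$. We condition on a first block for which it holds.

**The mean dynamics.** Define

$$A=L-\tilde\theta\Sigma+\beta\big(\Sigma1\otimes\Sigma1+\Sigma\tilde f\otimes\Sigma\tilde f\big).$$

Given the past, the mean of $G_k$ is $Au_k-\beta\Sigma\tilde f$.

If $(\tilde\theta,\tilde f)$ is replaced by $(\theta_1,f)$, the quadratic form of $A$ becomes diagonal in the eigenbasis of $\mathcal L$. Its coefficients are $1$, $1+\theta_1$, and $\theta_j-\theta_1\ge c(1+\theta_j)$ for $j\ge2$. By Lemma 7, the replacement changes the form by at most $C\sqrt\lambda\|u\|_\mu^2$. So, for large $n$,

$$cW\preceq A\preceq CW\preceq CI,$$

with constants depending only on $B$. The residual $r=\beta\Sigma\tilde f-Af$ satisfies

$$\langle r,v\rangle_{\mathcal H}=(\tilde\theta-\theta_1)\langle f,v\rangle_\mu+\beta\big(1-\langle\tilde f,f\rangle_\mu\big)\langle\tilde f,v\rangle_\mu.$$

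Hence $r\otimes r\preceq C\lambda^2A\preceq(C/n)A$.

**The noise.** Let $e_k=u_k-f$ and $\xi_k=G_k-(Au_k-\beta\Sigma\tilde f)$. The $\xi_k$ are martingale differences. As in the least-squares analysis of [JKK+17], we control the second moment of the iterates in operator norm. Put

$$M_k=\sup_{\|v\|_{\mathcal H}\le1}\mathbb E\langle v,e_k\rangle_{\mathcal H}^2.$$

By Assumption 2, $\mathbb E[u_k(x)^2+|\nabla u_k(x)|^2]\le2M_k+2B^2$ for every fixed $x$. The pair $(x_k,x_k')$ is independent of $u_k$, and $\tilde f$ is bounded. The Cauchy–Schwarz inequality therefore gives, for deterministic $v$,

$$\mathbb E\langle v,\xi_k\rangle_{\mathcal H}^2\le\mathbb E\langle v,G_k\rangle_{\mathcal H}^2\le C(1+M_k)\|v\|_{H^1}^2\le C_1(1+M_k)\langle v,Av\rangle_{\mathcal H},\tag{7}$$

where $C_1$ depends only on $B$.

**Stability.** Take $\gamma\le\min(1,1/(6C_1))$ so small that $\gamma A\preceq I$. Set $P=I-\gamma A$ and $\Phi_k=\gamma\sum_{i<k}P^i$. For $k\le n$, functional calculus gives

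$$\Phi_k\preceq\Phi_n\preceq\gamma nI,\qquad A\Phi_k\preceq I,\qquad\gamma^2\sum_{i<k}P^{2i}A\preceq\gamma I.$$

Solving the recursion,

$$e_k=P^ke_0+\Phi_kr-\gamma\sum_{j<k}P^{k-1-j}\xi_j.$$

The first two terms have norm at most $C$. Orthogonality of the $\xi_j$ and (7) give

$$M_k\le C+3C_1\gamma\big(1+\max_{j<k}M_j\big).$$

Since $3C_1\gamma\le1/2$, induction shows that $M_k\le C$ for all $k\le n$.

**Averaging.** We have

$$\bar u-f=\frac{\Phi_ne_0}{\gamma n}+\frac1n\sum_{k<n}\Phi_kr-\frac1n\sum_{j<n}\Phi_{n-1-j}\xi_j.$$

Tested against $v$, each of the three terms has second moment at most $(C/n)\langle v,\Phi_nv\rangle_{\mathcal H}$. For the first, use $\Phi_n^2\preceq\gamma n\Phi_n$. For the other two, use $A\Phi_k^2\preceq\Phi_n$, together with the bound on $r$ and with (7). Finally, $\Phi_n\preceq2A_{1/n}^{-1}\preceq CW_{1/n}^{-1}$, which proves (3).

For (4), take $v=S^*g$ and observe that

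$$\langle v,W_{1/n}^{-1}v\rangle_{\mathcal H}=\sup_{u\in\mathcal H\setminus\{0\}}\frac{\langle g,u\rangle_\mu^2}{\|u\|_{H^1}^2+\|u\|_{\mathcal H}^2/n}\le\langle g,(I+\mathcal L)^{-1}g\rangle_\mu.\qquad∎$$

### A.3. Proof of Proposition 3

We use a standard consequence of the operator Bernstein inequality; see [RCR15] or [PB23, Appendix B]. If $\tau\le\|\Sigma\|$ and $n\tau\ge15\log(12/(\tau\delta))$, then $\Sigma_\tau\preceq2\hat\Sigma_\tau$ with probability at least $1-\delta/3$. It applies here because $\|\Sigma\|\ge\|1\|_{\mathcal H}^{-2}\ge B^{-2}$.

Put $e=\bar u-f$, so that $\hat f-f=\hat\Sigma_\tau^{-1}(\hat\Sigma e-\tau f)$. On the above event,

$$\|\hat f-f\|_\mu\le2B\sqrt\tau+2\|\Sigma_\tau^{-1/2}\hat\Sigma e\|_{\mathcal H}.$$

The third block is independent of $e$. Conditionally on the first block,

$$\mathbb E\|\Sigma_\tau^{-1/2}\hat\Sigma e\|_{\mathcal H}^2\le\mathbb E\langle e,F_\tau e\rangle_\mu+\frac1n\int\mathbb E[e(x)^2]\,\|\Sigma_\tau^{-1/2}K_x\|_{\mathcal H}^2\,d\mu(x).$$

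Applying (4) to the eigenvectors of $F_\tau$ bounds the first term by $C\mathcal N(\tau)/n$. Applying (3) to $v=K_x$ gives $\mathbb E[e(x)^2]\le C\omega(x)$, which bounds the second by $C\mathcal R(\tau)/n$. Markov's inequality at level $\delta/3$ concludes the proof. ∎

## B. Bound on the effective dimension: Proposition 4

We recall two approximation results. First, for $m>d/2$ and any finite measure $\nu$ on the cube, the operator $\Sigma^\nu=\int K_x\otimes K_x\,d\nu$ on $H^m(\Omega)$ satisfies [BS67]

$$\sigma_j(\Sigma^\nu)\le C\nu(\Omega)j^{-2m/d},\quad\text{hence}\quad\mathrm{Tr}\big[\Sigma^\nu(\Sigma^\nu+\tau I)^{-1}\big]\le C\big(\nu(\Omega)/\tau\big)^{d/(2m)}.\tag{8}$$

Second, let $1/r\in\mathbb N$, and let $\mathcal P_r$ be the space of piecewise polynomials of degree less than $m$ on the grid of cubes of side $r$. Then [DS80]

$$\mathrm{dist}_{L^2(dx)}(u,\mathcal P_r)\le Cr^m\|u\|_{H^m(\Omega)}.\tag{9}$$

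We write $\Pi_r$ for the orthogonal projection of $L^2(\mu)$ onto $\mathcal P_r$.

### B.1. Proof of the first bound

**One cube.** Let $z\ge1$, let $Q$ be a cube of the grid, and put $g_Q=\min_Q|\nabla f|$. Since $m>d/2+2$, the gradient of $f$ is $C$-Lipschitz. If $g_Q\ge r$, then $f(Q)$ is an interval of length at most $Crg_Q$. Proposition 1 then gives

$$\int_Qu^2\,d\mu\le\frac C{\sqrt z}\,\frac r{r+g_Q}\,\big(z\|u\|_\mu^2+\mathcal E(u)\big).$$

If $g_Q<r$, this inequality is trivial. By duality, every unit vector $g\in L^2(\mu)$ supported in $Q$ satisfies

$$\langle g,(z+\mathcal L)^{-1}g\rangle_\mu\le\frac C{\sqrt z}\,\frac r{r+g_Q}.$$

**One scale.** The range of $\Pi_r$ has an orthonormal basis with at most $C$ elements per cube, each supported in its cube. Summing and using Assumption 4,

$$\mathrm{Tr}\big[\Pi_r(z+\mathcal L)^{-1}\big]\le\frac{Cr^{1-d}}{\sqrt z}\int_\Omega\frac{dx}{r+|\nabla f(x)|}\le\frac{Cr^{1-d}\log(2/r)}{\sqrt z}.\tag{10}$$

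**All scales.** Let $h_j=2^{-j}h$. We have

$$\langle g,F_\tau g\rangle_\mu^{1/2}=\sup\big\{\langle g,u\rangle_\mu:\ \|u\|_\mu^2+h^{2m}\|u\|_{\mathcal H}^2\le1\big\}.$$

For such a function $u$, (9) and $\rho\le B$ give $\|(\Pi_{h_j}-\Pi_{h_{j-1}})u\|_\mu\le C2^{-jm}$. Hence $\langle g,u\rangle_\mu\le C\sum_{j\ge0}2^{-jm}\|\Pi_{h_j}g\|_\mu$. By the Cauchy–Schwarz inequality,

$$F_\tau\preceq C\sum_{j\ge0}2^{-j(2m-1)}\Pi_{h_j}.$$

Since $2m>d$, we can sum (10) over $j$:

$$\mathrm{Tr}\big[F_\tau(z+\mathcal L)^{-1}\big]\le Cz^{-1/2}h^{1-d}\log(2/h).\tag{11}$$

Taking $z=1$ proves the claim when $\kappa\le h^2$.

**Using the lower bound on the density.** Suppose that $\kappa>h^2$ and set $z=\kappa/h^2$. Since $0\preceq F_\tau\preceq I$,

$$\mathcal N(\tau)\le\sum_{\theta_j\le z}\frac1{1+\theta_j}+2\,\mathrm{Tr}\big[F_\tau(z+\mathcal L)^{-1}\big].$$

By (11), the second term has the required order. To bound the first, we count eigenvalues. The Poincaré inequality on each cube gives $\|u-\Pi_ru\|_\mu^2\le Cr^2\mathcal E(u)/\kappa$. For $1\le\ell\le z$, choose $r\asymp\sqrt{\kappa/\ell}$ so that every normalized eigenfunction $u$ with eigenvalue at most $\ell$ has $\|\Pi_ru\|_\mu^2\ge1/2$. Then $r\ge ch$, and (10) gives

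$$\#\{j:\theta_j\le\ell\}\le4\ell\,\mathrm{Tr}\big[\Pi_r(\ell+\mathcal L)^{-1}\big]\le C\ell^{d/2}\kappa^{(1-d)/2}\log(2/h).$$

Sum over the levels $\ell=z2^{-i}\ge1$. As $d\ge3$,

$$\sum_{\theta_j\le z}\frac1{1+\theta_j}\le Cz^{d/2-1}\kappa^{(1-d)/2}\log(2/h)=\frac{Ch^{2-d}\log(2/h)}{\sqrt\kappa}.\qquad∎$$

### B.2. Proof of the other two bounds

If $\kappa\le\rho\le B$, comparison with the Neumann Laplacian of the cube gives $1+\theta_{j-1}\ge c\kappa j^{2/d}$. Von Neumann's trace inequality and (8) yield

$$\mathcal N(\tau)\le\frac C\kappa\sum_{j\ge1}j^{-2/d}\min\big(1,(jh^d)^{-2m/d}\big)\le\frac{Ch^{2-d}}\kappa.$$

For the last bound, let $d\nu=\omega\,d\mu$ and $a=d/(2m)$. Since $W\succeq\Sigma$, (8) gives

$$\nu(\Omega)\le\tfrac1n\mathrm{Tr}\big[\Sigma\Sigma_{1/n}^{-1}\big]\le Cn^{a-1}.$$

Since $\Sigma^\nu\preceq\Sigma$, a second application of (8) gives

$$\mathcal R(\tau)=\mathrm{Tr}\big[\Sigma^\nu\Sigma_\tau^{-1}\big]\le C\big(\nu(\Omega)/\tau\big)^a\le Ch^{-d}n^{-a(1-a)}.$$

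Finally, $(d-2)(2m-d-2)\ge3$ implies $d(2m-d)\ge4m-1$. Therefore $a(1-a)\ge(4m-1)/(4m^2)\ge2/(2m+1)$. ∎

## C. Proofs of the lower bounds

The construction has three parameters: a small width $h$ with $1/h\in\mathbb N$, an integer $1\le N\le1/h$, and an amplitude $0<\alpha\le h^2$. Set $\varepsilon=N^2h^2$. The constants of Sections C.1 and C.2 depend neither on these parameters nor on $B$.

### C.1. A measure made of channels

**One cell.** Let $Y=[-\frac12,\frac12]^{d-1}$, and call *wall* the annulus $\{\frac18\le|y|\le\frac14\}$. Fix two smooth radial functions:

- a function $q\ge0$, compactly supported in $\{|y|<\frac12\}$, which is harmonic and strictly decreasing on the wall;
- a nonzero function $w$, with $0\le w\le1$, supported in the wall.

Define

$$\phi_*(y)=-\int_{|y|}^\infty w(r)q'(r)\,dr,\qquad\phi=\phi_*+\varepsilon q,\qquad\eta_*=\frac\varepsilon{\varepsilon+w}.$$

The function $\phi_*$ is a positive constant on $\{|y|\le\frac18\}$ and vanishes on $\{|y|\ge\frac14\}$. The weight satisfies $\varepsilon/2\le\eta_*\le1$ and equals $1$ off the wall. By construction, $\eta_*\nabla\phi=\varepsilon\nabla q$. Since $\Delta q=0$ on the wall,

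$$\eta_*^{-1}\,\mathrm{div}(\eta_*\nabla\phi)=\varepsilon\Delta q.\tag{12}$$

Every derivative of $\phi$ is bounded uniformly in $\varepsilon$.

**Tiling.** Divide $[0,1]^{d-1}$ into cells of side $h$ with centers $y_j$. On the $j$-th cell, set $\eta(y)=\eta_*((y-y_j)/h)$. Define

$$\phi_j(y)=\phi\big((y-y_j)/h\big),\qquad p_j(y)=(\Delta q)\big((y-y_j)/h\big).$$

By (12), the diffusion operator of $\eta$ satisfies $\mathcal L_\eta\phi_j=-N^2p_j$.

**Lemma 8.** *The spectral gap of $\mathcal L_\eta$ is at least some $c_0>0$ independent of $h$ and $N$.*

*Proof.* We use the extension argument of [CS79]. Let $H$ be the union of the balls $\{|y-y_j|<h/4\}$. Because $d-1\ge2$, a cell minus its ball is a connected Lipschitz domain. In each cell, subtract the mean of $u$ on this domain, extend to the ball, and add the mean back. This gives a function $\tilde u$, equal to $u$ off $H$, with

$$\int|\nabla\tilde u|^2dy\le C\int_{H^c}|\nabla u|^2dy.$$

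The constant is invariant under scaling. Let $a$ be the Lebesgue mean of $\tilde u$. Apply the Poincaré inequality of the cube to $\tilde u$, and the Dirichlet Poincaré inequality of each ball to $u-\tilde u$. We obtain

$$\int(u-a)^2\eta\,dy\le C\int|\nabla\tilde u|^2dy+Ch^2\int_H|\nabla u|^2dy\le C\int|\nabla u|^2\eta\,dy,$$

since $\eta=1$ off $H$ and $\eta\ge h^2/2$ everywhere. ∎

**The base measure.** Fix a smooth positive density $\rho_1$ on $[0,1]$ whose diffusion operator $\mathcal L_1$ has spectral gap $\theta\le c_0/2$. A symmetric density that is small enough in the middle will do. Let $f_0$ be the corresponding normalized increasing eigenfunction. By Sturm–Liouville theory, $f_0'>0$ on $(0,1)$ and $f_0''=-\theta f_0\ne0$ at both endpoints. Hence $f_0'(t)\ge c\min(t,1-t)$.

Let $d\mu_0\propto\rho_1(t)\eta(y)\,dt\,dy$, with operator $\mathcal L_0=\mathcal L_1+\mathcal L_\eta$. Its density lies between $c\varepsilon$ and $C$. Its first nonzero eigenvalue is $\theta$, with eigenfunction $f_0(t)$. By Lemma 8, the next one is at least a fixed $\theta'>\theta$.

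### C.2. Prescribing the eigenfunction

Split $[\frac13,\frac23]$ into $N$ equal intervals, and fix a four-dimensional subspace of $C_c^\infty(0,1)$. Transplant this subspace affinely to the $i$-th interval. It contains a function $\psi_i$ with $\int\psi_i^2=1/N$ that satisfies the three linear conditions

$$\int\frac{\psi_i}{f_0'}=0,\qquad\int\frac{(\mathcal L_1-\theta)\psi_i}{f_0'}=0,\qquad\int\psi_if_0\rho_1=0.\tag{13}$$

Equivalence of norms on the fixed subspace gives $|\psi_i^{(l)}|\le C_lN^l$.

Let $M=Nh^{1-d}$. For $s\in\{-1,1\}^M$, define

$$g_s(t,y)=\alpha\sum_{i,j}s_{ij}\,\psi_i(t)\phi_j(y).$$

The summands have disjoint supports, so $\|g_s\|_{C^l}\le C_l\alpha h^{-l}$. By interpolation, $\|g_s\|_{H^m(\Omega)}\le C\alpha h^{-m}$. When $N=1$, the function $g_s$ is a tensor product, and the same bound holds in the RKHS of the tensor kernel.

**Lemma 9.** *For small $h$, there is $U_s\in C^\infty(\Omega)$, with $\|U_s\|_\infty\le C\alpha N$, such that $f_0+g_s$ is a first non-trivial eigenfunction of $\mu_s\propto e^{-U_s}\mu_0$. Assumptions 1 and 4 hold for $\mu_s$ with a fixed constant.*

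*Proof.* Write $g=g_s$. The operator of $e^{-U}\mu_0$ is $\mathcal L_0+\nabla U\cdot\nabla$, and $f_0+g$ satisfies the Neumann condition. So $f_0+g$ is an eigenfunction with eigenvalue $\theta$ as soon as

$$\nabla U\cdot\nabla(f_0+g)=-(\mathcal L_0-\theta)g=-\alpha\sum_{i,j}s_{ij}\Big[\big((\mathcal L_1-\theta)\psi_i\big)\phi_j-N^2\psi_ip_j\Big].\tag{14}$$

We first solve the linearized equation by setting

$$U_1(t,y)=-\int_0^t\frac{(\mathcal L_0-\theta)g\,(t',y)}{f_0'(t')}\,dt'.$$

By the first two conditions in (13), $U_1$ vanishes at the endpoints of all $N$ intervals. The integrand is $O(\alpha N^2)$ and its $y$-gradient is $O(\alpha N^2/h)$. Consequently,

$$|U_1|\le C\alpha N,\qquad|\nabla U_1|\le C\alpha N/h.$$

With $U=U_1+U_2$, equation (14) becomes

$$\nabla U_2\cdot\nabla(f_0+g)=-\nabla U_1\cdot\nabla g.$$

On the slab $\frac13\le t\le\frac23$, we have $\partial_t(f_0+g)\ge c$, because $|\nabla g|\le C\alpha/h\le Ch$. The characteristics $dy/dt=\nabla_yg/\partial_t(f_0+g)$ stay in the cube, since $g$ vanishes near its boundary. Integrating along them from $U_2=0$ at $t=\frac13$ gives a smooth solution with

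$$|U_2|\le C\alpha^2N/h^2\le C\alpha N.$$

Extend $U_2$ outside the slab so that it does not depend on $t$ there. As $g$ vanishes near both faces of the slab, the extension is smooth and (14) holds on $\Omega$.

By the min–max principle, the eigenvalues of $\mu_s$ and $\mu_0$ differ by a factor at most $e^{2\|U\|_\infty}=1+O(h)$. Thus $\theta_2(\mu_s)\ge(\theta+\theta')/2$ for small $h$, which forces $\theta=\theta_1(\mu_s)$. Finally, $|\nabla(f_0+g)|\ge c\min(t,1-t)$, which gives Assumption 4. ∎

We write $f_s=(f_0+g_s)/\|f_0+g_s\|_{\mu_s}$. The denominator is $1+O(h)$.

### C.3. Proof of Proposition 5

Choose $h$ as in (5), and set

$$N=\max\big(1,\lceil C_2\sqrt\kappa/h\rceil\big),\qquad\alpha=c_1h^m,$$

with $c_1\le1$ to be fixed. The density of $\mu_s$ is at least $cN^2h^2$, hence at least $\kappa$ if $C_2$ is a large enough constant. Taking $\kappa_0=C_2^{-2}$ ensures $N\le1/h$. Since $\|f_s\|_{\mathcal H}\le C$, Lemma 9 shows that $\mu_s\in\mathcal M^\circ(\kappa)$ for $B\ge B_0$. If $\kappa=0$, then $N=1$ and this also holds for the tensor kernel.

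**Separation.** By the Varshamov–Gilbert lemma [Tsy09], there is a set $\mathcal S$ of at least $2^{M/8}$ sign vectors with pairwise Hamming distances at least $M/8$. On the ball $\{|y-y_j|\le h/8\}$, we have $\phi_j\ge c$ and $\eta=1$. So $\|g_s-g_{s'}\|_{\mu_0}\ge c\alpha$ for distinct $s,s'\in\mathcal S$.

By the third condition in (13), every $g_s$ is orthogonal to $f_0$ in $L^2(\mu_0)$. As $\|g_{s'}\|_{\mu_0}\le1$, we get for every real $a$

$$\|(f_0+g_s)-a(f_0+g_{s'})\|_{\mu_0}^2=(1-a)^2+\|g_s-ag_{s'}\|_{\mu_0}^2\ge\tfrac12\|g_s-g_{s'}\|_{\mu_0}^2.$$

The functions $f_s$ are thus $c\alpha$-separated in $L^2(\mu_0)$, even up to sign. The norms of $L^2(\mu_s)$ and $L^2(\mu_0)$ are within a factor two of each other. An estimator with error below a small multiple of $\alpha$ therefore identifies $s$.

**Information.** By Lemma 9, $\|d\mu_s/d\mu_0-1\|_\infty\le C\alpha N$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,

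$$\mathrm{KL}(\mu_s^{\otimes n}\,\|\,\mu_0^{\otimes n})\le Cn\alpha^2N^2=Cc_1^2\,\big(nh^{2m+d-1}N\big)\,M\le Cc_1^2M.$$

The last step uses (5) and $Nh\asymp\max(h,\sqrt\kappa)$. By Fano's inequality [Tsy09], any test misidentifies some $s\in\mathcal S$ with probability at least

$$1-\frac{Cc_1^2M+\log2}{\log|\mathcal S|}.$$

This exceeds $1/2$ when $c_1$ is small and $n$ is large. Since $\alpha\asymp r_n(\kappa)$, the proposition follows. ∎

### C.4. Proof of Proposition 6

Take $N=1$, all signs equal to $1$, and $\alpha=Dh^m$, where $D$ is a large constant chosen below. Pick $h$ so that $4^{-m}\lambda\le\alpha^2\le\lambda$. For small $\lambda$, we have $\alpha\le h^2$, and $\mu_s\in\mathcal M^\circ(0)$ as soon as $B\ge C(1+D)$.

**The pilot has small norm.** By (14), $|g_s|+|\mathcal L_0g_s|\le C\alpha$. Integrating by parts under $\mu_0$ gives $\|g_s\|_{H^1(\mu_s)}^2\le C\alpha^2\le C\lambda$. So Lemma 7 applies with $f^\circ=f_0/\|f_0+g_s\|_{\mu_s}$, with constants independent of $D$. For $\lambda\ge Cn^{-1/2}$, it gives $\|\tilde f\|_{\mathcal H}\le C_3$ with probability at least $1/2$, where $C_3$ does not depend on $D$.

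**Functions of small norm miss the channels.** On $Y$ minus the wall, $\phi_*$ is not a polynomial. Hence there is a bounded function $\zeta_*$ on $Y$ that vanishes on the wall, is orthogonal to all polynomials of degree less than $m$, and satisfies $\int\zeta_*\phi_*=1$. Extend it by zero and set

$$\zeta(t,y)=\psi_1(t)\sum_j\zeta_*\big((y-y_j)/h\big).$$

This function is bounded, and orthogonal in $L^2(dx)$ to $\mathcal P_h$ and to $f_0$. By (9) and the definition of $g_s$, for small $h$,

$$\Big|\int\tilde f\zeta\,dx\Big|\le CC_3h^m,\qquad\int f_s\zeta\,dx\ge c\alpha=cDh^m.$$

Choose $D$ so that the first bound is at most half of the second. The density of $\mu_s$ is at least $c$ on the support of $\zeta$. For either sign, we conclude that

$$\|\tilde f\pm f_s\|_{\mu_s}\ge c\,\Big|\int(\tilde f\pm f_s)\,\zeta\,dx\Big|\ge c\alpha\ge c\sqrt\lambda.\qquad∎$$
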